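# The Speedup from Affine Hull Synchronization in Parallel Gradient Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel gradient distribution can be synchronized by a convex combination of the points found by $k$ processors, or by a search of the affine hull of these points and the current one. We determine how much the search can gain, in the worst case over starting points, against the best fixed combination followed by a line search. Each direction is assumed to be a fixed positive definite scaling of a partial gradient, and the curvature of the objective is assumed to lie between a positive definite matrix and a multiple of it. This includes exact block minimization of strongly convex quadratics. We find the exact worst-case rate of the affine hull search. For disjoint blocks, the search divides the number of synchronizations by at most $\pi^2/4$, whatever the value of $k$. This constant is best possible, and the condition number governing the search is NP-hard to approximate within any smaller factor. Now let each variable be shared by at most $q$ processors, each of which keeps a private variable. For unscaled partial gradients the best constant then lies between $16q^2/\pi^2$ and $4q^2$, and we identify it exactly in terms of a Gaussian minimum.

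## 1 Introduction

We consider the parallel solution of

$$\min_{x\in R^n} f(x) \tag{1}$$

by the gradient distribution method of Mangasarian [16]. Each of $k$ processors moves along a direction built from its own block of $\nabla f$, and a synchronization step merges the $k$ resulting points. The theorem of [16] for convex $f$ uses a strong convex combination, which may be followed by a line search. The computations reported there, from [7] among others, use something stronger: a search of the affine hull of the $k$ points and the current iterate. The quality of the points in this hull is one of the two explanations offered in [16] for efficiencies above 100%.

This suggests a question. *How much faster can the affine hull search be than a convex combination whose weights are chosen once, as well as possible?* The search optimizes $k$ parameters anew at each iteration, so one might expect a gain that grows with $k$. We compare the worst-case numbers of synchronizations for directions that are fixed scalings of the partial gradients, on the strongly convex functions of Definition 2.1. When blocks overlap, we require each of them to contain a variable of its own. The largest possible speedups are as follows.

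| Blocks | Directions | Supremum of the speedup |
|---|---|---|
| Disjoint, any $k$ | Any fixed scalings | $\pi^2/4$ |
| At most $q$ blocks per variable, any $k$ | Partial gradients | $\Gamma_q$ of (8), which lies in $[16q^2/\pi^2,\ 4q^2]$ |
| Any overlap, given $k\ge2$ | Any fixed scalings | In $[2k^2/\pi^2,\ 8k^2/\pi]$ |

The lower bound in the last row needs only one shared variable.

For one processor, the exact rate is due to de Klerk, Glineur and Taylor [6], who also show that an exact line search is no better in the worst case than a well chosen fixed stepsize. Searches over several directions appear in multipreconditioned conjugate gradients [4] and in layerwise stepsize selection [19]. Adaptive methods have been shown to compete with the best fixed diagonal scaling, within a factor $\sqrt{2n}$ in [14] and asymptotically in [9]. These guarantees say that adaptation does not lose much. Our question is how much it can win.

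For blocks of one variable, our two condition numbers are classical. One belongs to the best diagonal scaling, and the other is the largest squared norm of a change of signs; see [8, 10, 17] for their relation. The closest result is Tselishchev's rescaling theorem [20, Theorem 2.2], which for such blocks corresponds to a factor 4 between them. He remarks that Gaussian averaging, as in the little Grothendieck theorem [18, Section 5], improves his constant, and he leaves the best constant open. In the real case that averaging gives the factor $\pi^2/4$. We therefore regard this inequality for one-variable blocks as known, and we use the same averaging. What we add is the exact rate of the affine hull search, a stronger inequality that controls the speedup for arbitrary disjoint blocks, the bounds for overlapping blocks, the matching examples, and the hardness result.

The paper is arranged as follows. In Section 2, Theorem 2.1 (AHRT) gives the rate of the affine hull search, and Corollary 2.1 gives that of fixed weights. In Section 3, Theorem 3.1 (SBT) bounds the speedup, Theorem 3.2 (SAT) supplies the matching examples, and Theorem 3.3 shows that the rate is hard to compute. Section 4 discusses the scope of the results.

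A word about notation. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $e_j$ is a coordinate vector, and $f^*$ is the minimum in (1). For positive definite $B$ we write $\|x\|_B^2=x^TBx$. The symbol $\preceq$ denotes the semidefinite order, $\Pi_V$ the orthogonal projection on a subspace $V$, and $\mathbb E$ expectation. For $s\ge1$ we put

$$\rho(s)=\Big(\frac{s-1}{s+1}\Big)^2 .$$

## 2 Synchronization Rate Theorems

We first specify the problems and the algorithms.

**Definition 2.1 Distributed problem** *A distributed problem consists of the following data.*

(i) **Blocks** *Sets $S_1,\dots,S_k$ that cover $\{1,\dots,n\}$. Each $S_\ell$ contains a private index $j_\ell$, which lies in no other block. The overlap is the largest number of blocks containing one index.*

(ii) **Scalings** *Symmetric $n\times n$ matrices $H_\ell$ that vanish outside $S_\ell\times S_\ell$ and are positive definite on that block.*

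(iii) **Curvature** *A positive definite matrix $A$ and a number $\gamma\ge1$. The class $\mathcal F(A,\gamma)$ consists of all $f\in C^1(R^n)$ for which $f(x)-\frac12x^TAx$ and $\frac\gamma2x^TAx-f(x)$ are convex.*

We write $B=A^{-1}$, $|x|_\ell^2=x^TH_\ell x$ and $H(t)=\sum_\ell t_\ell H_\ell$. Processor $\ell$ uses the direction

$$d_i^\ell=-H_\ell\nabla f(x_i).$$

Overlap one is the partition used in [16]. The class $\mathcal F(A,1)$ consists of the quadratics with Hessian $A$.

**Example 2.1 Direction choices**

(i) **Partial gradient** $H_\ell=P_\ell$, the coordinate projection on $S_\ell$.

(ii) **Block Newton** On its block, $H_\ell$ is the inverse of the corresponding principal submatrix of $A$. If $\gamma=1$, then $x_i+d_i^\ell$ minimizes $f$ exactly over the variables of processor $\ell$.

We compare two synchronizations. Both stop if $\nabla f(x_i)=0$.

**Affine hull:** $x_{i+1}$ minimizes $f$ on the affine hull of $x_i,\ x_i+d_i^1,\dots,x_i+d_i^k$.

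**Fixed weights:** $x_{i+1}$ minimizes $f$ on the line through $x_i$ and $x_i+\sum_\ell\nu_\ell d_i^\ell$. Here $\nu_\ell>0$ and $\sum_\ell\nu_\ell=1$.

Nonzero stepsizes taken by the processors would leave the affine hull unchanged, so we omit them.

**Definition 2.2 Synchronization condition numbers**

$$\kappa_{\rm aff}=\max\Big\{\frac{\|u\|_B^2}{\|v\|_B^2}\ \Big|\ v\ne0,\ |u|_\ell=|v|_\ell,\ \ell=1,\dots,k\Big\}, \tag{2}$$

$$\kappa_{\rm fix}=\min\{\kappa\mid H(t)\preceq B\preceq\kappa H(t)\ \text{ for some } t\ge0\}. \tag{3}$$

Both extrema are attained, by compactness. Testing (3) on $e_{j_\ell}$ shows that every feasible $t$ is strictly positive. If $(u,v)$ is feasible in (2) and $(\kappa,t)$ is feasible in (3), then

$$\|u\|_B^2\le\kappa\, u^TH(t)u=\kappa\, v^TH(t)v\le\kappa\|v\|_B^2 .$$

Hence $1\le\kappa_{\rm aff}\le\kappa_{\rm fix}$.

Call nonzero vectors $g,h$ *block orthogonal* if $g^TH_\ell h=0$ for all $\ell$. Such pairs exist: for $k\ge2$ take $e_{j_1},e_{j_2}$, and for $k=1$ use $n\ge2$. The next lemma is a block form of Wielandt's inequality (compare [2]).

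**Lemma 2.1** *The largest value of $g^TBh/(\|g\|_B\|h\|_B)$ over block orthogonal pairs is $(\kappa_{\rm aff}-1)/(\kappa_{\rm aff}+1)$.*

**Proof** Let $c$ be the largest value. We have $c\ge0$, since $h$ can be replaced by $-h$. We have $c<1$, since block orthogonal vectors are not parallel. For $u=g+h$ and $v=g-h$,

$$|u|_\ell^2-|v|_\ell^2=4g^TH_\ell h .$$

A maximizing pair with $\|g\|_B=\|h\|_B=1$ therefore gives $\kappa_{\rm aff}\ge(1+c)/(1-c)$. Conversely, write any feasible pair of (2) as $(g+h,\,g-h)$. Then $2|g^TBh|\le c(\|g\|_B^2+\|h\|_B^2)$, so the quotient in (2) is at most $(1+c)/(1-c)$. □

We shall use the following result of [6, Section 4 and the first remark of Section 4.1], which is valid for any inner product on $R^n$.

*Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. If the gradient at $x'$ is orthogonal to $x'-x$ and to the gradient at $x$, then*

$$f(x')-f^*\le\rho(L/\mu)\,(f(x)-f^*). \tag{4}$$

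**Theorem 2.1 Affine hull rate theorem (AHRT)** *For every $f\in\mathcal F(A,\gamma)$, each iteration with affine hull synchronization satisfies*

$$f(x_{i+1})-f^*\le\rho(\gamma\kappa_{\rm aff})\,(f(x_i)-f^*). \tag{5}$$

*There are a quadratic $f\in\mathcal F(A,\gamma)$ and a nonoptimal $x_0$ for which equality holds at every iteration.*

**Proof** Write $\kappa=\kappa_{\rm aff}$, $g=\nabla f(x_i)$ and $h=\nabla f(x_{i+1})$. We may assume $g,h\ne0$. Optimality on the affine hull shows that $g,h$ are block orthogonal and that $h^T(x_{i+1}-x_i)=0$.

We construct an inner product in which (4) applies; a related rank-one construction is used in [12]. Let $\hat g,\hat h$ be multiples of $g,h$ of unit $B$-norm with $c=\hat g^TB\hat h\ge0$. The vectors $u=\hat g+\hat h$ and $v=\hat g-\hat h$ are $B$-orthogonal. By Lemma 2.1, $r=(1-c)/(1+c)$ lies in $[1/\kappa,1]$. Put

$$W=B-(1-r)\frac{Buu^TB}{u^TBu}.$$

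Then $B/\kappa\preceq W\preceq B$. Also $u^TWu=2(1-c)=v^TWv$, so that $g^TWh=0$.

Inverting the matrix inequalities gives $W^{-1}/\kappa\preceq A\preceq W^{-1}$. In the inner product $x^TW^{-1}y$, the function $f$ is thus $(1/\kappa)$-strongly convex with $\gamma$-Lipschitz gradient. Its gradients at $x_i$ and $x_{i+1}$ are $Wg$ and $Wh$, and both orthogonality conditions of (4) hold. This proves (5).

For the second assertion, take a maximizing pair $g,h$ in Lemma 2.1 with unit $B$-norms. Put $u=g+h$, $v=g-h$ and

$$B'=B-\Big(1-\frac1\gamma\Big)\frac{Bvv^TB}{v^TBv},\qquad f(x)=\tfrac12x^T(B')^{-1}x .$$

Since $B/\gamma\preceq B'\preceq B$, we have $f\in\mathcal F(A,\gamma)$. For the rest of the proof, lengths and angles refer to $B'$. The vectors $u,v$ are orthogonal, and their squared lengths are in the ratio $\gamma\kappa$. The cosine of the angle between $g$ and $h$ is therefore $(\gamma\kappa-1)/(\gamma\kappa+1)$.

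Start at $x_0=B'g$ and write $g_i=\nabla f(x_i)$, so that $f(x_i)=\frac12\|g_i\|_{B'}^2$. Let

$$Z(g_i)=\{z\mid z^TH_\ell g_i=0,\ \ell=1,\dots,k\}.$$

We have $g_{i+1}\in Z(g_i)$. The difference $g_{i+1}-g_i$ lies in the span of the vectors $(B')^{-1}H_\ell g_i$, which is the orthogonal complement of $Z(g_i)$. Hence $g_{i+1}$ is the orthogonal projection of $g_i$ on $Z(g_i)$.

It follows that $r_i=\|g_{i+1}\|_{B'}/\|g_i\|_{B'}$ is the largest cosine between $g_i$ and a vector of $Z(g_i)$. If $r_i>0$, this cosine is attained at $g_{i+1}$. Since $g_i\in Z(g_{i+1})$, we obtain

$$r_{i+1}\ge r_i, \tag{6}$$

as in the classical theory of steepest descent [1]. Finally, $h\in Z(g_0)$ gives $r_0^2\ge\rho(\gamma\kappa)$. Together with (5) and (6), this gives equality at every iteration. □

**Corollary 2.1 Fixed weight rate** *With fixed weights $\nu$, Theorem 2.1 holds with $\kappa_{\rm aff}$ replaced by the ratio of the extreme eigenvalues of $H(\nu)A$. The minimum of this ratio over $\nu$ is $\kappa_{\rm fix}$.*

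**Proof** Apply Theorem 2.1 to one processor with scaling $H(\nu)$. Then (2) is the stated eigenvalue ratio. Its minimum is (3), with $t$ a multiple of $\nu$. □

The slow starting points can be exceptional when the blocks are single variables, because the affine hull is then generically all of $R^n$. For larger disjoint blocks, nearly the same rate occurs on an open set.

**Corollary 2.2 Open sets of slow starting points** *Let the blocks be disjoint, each with at least two variables, and let $0<\varepsilon<\rho(\gamma\kappa_{\rm aff})$. For the quadratic of Theorem 2.1 there is a nonempty open set of starting points from which every iteration satisfies*

$$f(x_{i+1})-f^*\ge(\rho(\gamma\kappa_{\rm aff})-\varepsilon)(f(x_i)-f^*).$$

**Proof** Take the maximizing pair $g,h$. Replace each zero block of $g$ by a small nonzero vector orthogonal to the corresponding block of $H_\ell h$. The pair remains block orthogonal, and its cosine changes arbitrarily little. The vectors $H_\ell g$ are now linearly independent, so $Z(g)$ and $r_0$ vary continuously near this $g$. Now apply (6). □

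## 3 Synchronization Speedup Theorems

In this section we compare the two rates. If $\gamma\kappa_{\rm fix}=1$, both methods finish in one iteration. Otherwise we define the *speedup*

$$\sigma=\frac{\log\rho(\gamma\kappa_{\rm aff})}{\log\rho(\gamma\kappa_{\rm fix})}. \tag{7}$$

Theorem 3.1 will show that the numerator is finite. By Section 2, $\sigma$ is the ratio of the worst-case number of synchronizations with the best fixed weights to that with the affine hull, in the limit as the required relative error tends to zero.

**Definition 3.1 Gaussian constants** *Let $c_q$ be the minimum of $\mathbb E\min_{\ell\le q}|\eta_\ell|$ over all centered Gaussian vectors $\eta\in R^q$ with unit variances. Put*

$$\Gamma_q=\frac1{(c_1c_q)^2}. \tag{8}$$

The minimum is attained because the correlation matrices form a compact set. Since $c_1=\sqrt{2/\pi}$, we have $\Gamma_1=\pi^2/4$.

**Theorem 3.1 Speedup bound theorem (SBT)** *A distributed problem satisfies*

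$$\kappa_{\rm fix}-1\le\Gamma\,(\kappa_{\rm aff}-1), \tag{9}$$

*and $1\le\sigma\le\Gamma$ whenever $\gamma\kappa_{\rm fix}>1$, in each of the following cases.*

(i) **Disjoint blocks** *The overlap is one, the scalings are arbitrary, and $\Gamma=\pi^2/4$.*

(ii) **Bounded overlap** *The overlap is at most $q$, $H_\ell=P_\ell$ for all $\ell$, and $\Gamma=\Gamma_q$.*

(iii) **General case** *The overlap and the scalings are arbitrary, and $\Gamma=8k^2/\pi$.*

The proof needs two lemmas. The first expresses the optimality of the weights in probabilistic form.

**Lemma 3.1** *Let $\kappa=\kappa_{\rm fix}>1$, let $t$ be optimal in (3), and put $D=H(t)$ and $C=B-D\succeq0$. There are independent centered Gaussian vectors $w,v$ with the following properties.*

(a) $\mathbb E|w|_\ell^2=\mathbb E|v|_\ell^2=:s_\ell^2$ *for all $\ell$.*

(b) $\mathbb E\,v^TDv=1$ *and* $\mathbb E\,w^TCw=\kappa-1$.

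(c) *Almost surely, each $u$ with $|u|_\ell\le|v|_\ell$ for all $\ell$ satisfies $u^TCu\le(\kappa_{\rm aff}-1)\,v^TDv$.*

**Proof** Let $U=\ker(\kappa D-B)$ and $V=\ker C$. Both are nonzero, since otherwise $\kappa$ could be reduced. Let $K_U\subset R^k$ be the convex hull of the points $(|u|_1^2,\dots,|u|_k^2)$ with $u\in U$ and $u^TDu=1$. Define $K_V$ in the same way. These compact sets lie in the hyperplane $t^Tz=1$.

Suppose they are disjoint. Separate them strictly, and subtract a multiple of $t$ from the separating vector. We obtain $p\in R^k$ such that $H(p)$ is positive definite on $U$ and negative definite on $V$. For small $\varepsilon>0$ we have $t+\varepsilon p>0$, and both

$$(\kappa D-B)+\varepsilon\kappa H(p)\qquad\text{and}\qquad C-\varepsilon H(p)$$

are positive definite. Thus $t+\varepsilon p$ satisfies both inequalities of (3) strictly, which contradicts the minimality of $\kappa$.

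Hence $K_U$ and $K_V$ have a common point. Write it as a convex combination, with coefficients $\alpha_m$, of the points associated with vectors $u_m\in U$. Put $w=\sum_m\sqrt{\alpha_m}\,\xi_mu_m$, with independent standard normal $\xi_m$. Construct $v\in V$ in the same way, independently of $w$. Then (a) holds. So does (b), because $Cw=(\kappa-1)Dw$.

For (c) we may assume $v\ne0$. The strictly convex quadratic $\tau\mapsto|u+\tau e_{j_\ell}|_\ell^2$ takes the value $|v|_\ell^2$ at points $\tau_\ell^-\le0\le\tau_\ell^+$. A change in the private coordinate $j_\ell$ affects no other block. Therefore $u$ is a convex combination of the vectors

$$u'=u+\sum_\ell\tau_\ell^\pm e_{j_\ell},$$

each of which satisfies $|u'|_\ell=|v|_\ell$ for all $\ell$. For these vectors, $u'^TDu'=v^TDv=v^TBv$. By (2), $u'^TCu'\le(\kappa_{\rm aff}-1)v^TDv$. The form $u^TCu$ is convex, so (c) follows. □

The second lemma reduces quadratic forms to scalar variables. For scalar variables, the second inequality in (10) is the union bound of [11].

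**Lemma 3.2** *Let $v$ be a centered Gaussian vector. Let $Q_1,\dots,Q_m\succeq0$ satisfy $\mathbb E\,v^TQ_\ell v=1$, and let $\tau_\ell>0$. Then*

$$\mathbb E\min_\ell\sqrt{v^TQ_\ell v}\ge c_q\quad\text{if }m\le q,\qquad\quad
\mathbb E\min_\ell\frac{\sqrt{v^TQ_\ell v}}{\tau_\ell}\ge\frac1{2c_1\sum_\ell\tau_\ell}. \tag{10}$$

**Proof** Write $v^TQ_\ell v=\sum_jp_{\ell j}\eta_{\ell j}^2$, where $(p_{\ell j})_j$ is a probability vector and each $\eta_{\ell j}$ is a standard normal linear function of $v$. Then $\sqrt{v^TQ_\ell v}\ge\sum_jp_{\ell j}|\eta_{\ell j}|$. Choose one index $j$ for each $\ell$ at random, with probabilities $p_{\ell j}$. A minimum of averages is at least the average of the minima. It therefore suffices to treat the case $v^TQ_\ell v=\eta_\ell^2$.

The first inequality is now the definition of $c_q$, with variables repeated if $m<q$. For the second, the probability that $\min_\ell|\eta_\ell|/\tau_\ell\le s$ is at most $c_1s\sum_\ell\tau_\ell$. Integrate the resulting lower bound for the tail. □

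**Proof of Theorem 3.1** Inequality (9) is trivial if $\kappa_{\rm fix}=1$. Otherwise we use the notation of Lemma 3.1.

We begin with (ii). Put $a_j=(\mathbb Ew_j^2)^{1/2}$, so that $\sum_{j\in S_\ell}a_j^2=s_\ell^2$. Define a random vector $u$ by $u_j=0$ if $a_j=0$, and otherwise by

$$u_j=a_j\,m_j\,\operatorname{sign}\big((Cw)_j\big),\qquad m_j=\min_{\ell:\ j\in S_\ell}\frac{|v|_\ell}{s_\ell}.$$

All denominators here are positive. Summing $u_j^2$ over a block gives $|u|_\ell\le|v|_\ell$. By Lemma 3.1,

$$\mathbb E\,u^TCu\le\kappa_{\rm aff}-1. \tag{11}$$

On the other hand, $m_j$ is independent of $w$, and $\mathbb Em_j\ge c_q$ by (10). Hence

$$\begin{aligned}
\mathbb E\,u^TCw&\ge c_q\sum_ja_j\,\mathbb E|(Cw)_j|\\
&=c_1c_q\sum_j(\mathbb Ew_j^2)^{1/2}\big(\mathbb E(Cw)_j^2\big)^{1/2}&&\text{(Since $(Cw)_j$ is Gaussian)}\\
&\ge c_1c_q\,\mathbb E\,w^TCw&&\text{(By Cauchy–Schwarz)}\\
&=c_1c_q(\kappa-1).
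\end{aligned}$$

By (11) and the Cauchy–Schwarz inequality for the form $C$, the left side is at most $\sqrt{(\kappa_{\rm aff}-1)(\kappa-1)}$. This proves (9) in case (ii).

In case (i), the matrix $G=\sum_\ell H_\ell$ is block diagonal. The substitution $u\mapsto G^{1/2}u$ replaces $H_\ell$ by $P_\ell$ and $B$ by $G^{-1/2}BG^{-1/2}$. It changes neither (2) nor (3). Thus (i) follows from (ii) with $q=1$.

In case (iii), let $I=\{\ell\mid s_\ell>0\}$ and $T(w)=\sum_{\ell\in I}|w|_\ell/s_\ell$. Then $\mathbb E\,T(w)^2\le k^2$. By Lemma 3.1(b), there is a realization $\bar w$ such that

$$\bar w^TC\bar w\ge(\kappa-1)\,T(\bar w)^2/k^2 .$$

We may also require that $|\bar w|_\ell>0$ exactly for $\ell\in I$, since this holds almost surely. Put $u=m\bar w$, where $m=\min_{\ell\in I}|v|_\ell/|\bar w|_\ell$. Then (11) holds again, and (10) gives $\mathbb Em\ge1/(2c_1T(\bar w))$. Therefore

$$\kappa_{\rm aff}-1\ge(\mathbb Em)^2\,\bar w^TC\bar w\ge\frac{\kappa-1}{4c_1^2k^2}=\frac{\pi}{8k^2}(\kappa-1).$$

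It remains to bound $\sigma$. Put $a=\gamma\kappa_{\rm aff}-1$ and $b=\gamma\kappa_{\rm fix}-1>0$. Since $\gamma,\Gamma\ge1$, (9) gives $a\le b\le\Gamma a$. By Bernoulli's inequality, $(1+2/b)^\Gamma\ge1+2/a$. Hence

$$1\le\sigma=\frac{\log(1+2/a)}{\log(1+2/b)}\le\Gamma .\qquad\square$$

We next evaluate the constants.

**Corollary 3.1 Size of the constants** *We have $\Gamma_1=\pi^2/4$, $\Gamma_2=(3+2\sqrt2)\pi^2/8$, and*

$$16q^2/\pi^2\le\Gamma_q\le4q^2 .$$

**Proof** We have $\min(|\eta_1|,|\eta_2|)=|\eta_1|+|\eta_2|-\frac12(|\eta_1+\eta_2|+|\eta_1-\eta_2|)$. For correlation $r$, its mean is $c_1\big(2-\frac12\sqrt{2+2r}-\frac12\sqrt{2-2r}\big)$. This is least at $r=0$, so $c_2=(2-\sqrt2)c_1$.

By (10), $c_1c_q\ge1/(2q)$. For the reverse bound we use the configuration of [13]. Take the components of a standard planar Gaussian vector along the directions $\pi\ell/q$, $\ell=1,\dots,q$. Their least modulus is distributed as $R\sin\phi$, where $\mathbb ER=1/c_1$ and $\phi$ is independent of $R$ and uniform on $[0,\pi/(2q)]$. Hence $c_1c_q\le\pi/(4q)$. □

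We turn to the examples, all of which have the following form.

**Example 3.1 Clustered problems** There are $M$ clusters. Cluster $\omega$ has private variables $y_{\omega1},\dots,y_{\omega q}$ and one further variable $z_\omega$. Each of the $qM$ processors holds one pair $(y_{\omega\ell},z_\omega)$ and uses its partial gradient. The overlap is $q$.

Let $V$ be a nonzero subspace of the $y$-space and $U$ a nonzero subspace of the $z$-space, and let $0<\lambda\le a\le b\le\Lambda$. The matrix $A$ acts as $\Lambda$ on $V$ and as $\lambda$ on $U$, and its remaining eigenvalues lie in $[a,b]$. Put

$$\theta=\max\Big\{\sum_\omega|z_\omega|\min_\ell|y_{\omega\ell}|\ \Big|\ y\in V,\ z\in U,\ \|y\|=\|z\|=1\Big\}.$$

**Lemma 3.3** *A clustered problem satisfies*

$$\kappa_{\rm aff}\le\frac\Lambda\lambda\Big[\big(\theta+\sqrt{b/\Lambda}\big)^2+\frac{q\lambda}a\Big]. \tag{12}$$

*If $\Pi_V$ and $\Pi_U$ have constant diagonals on the $y$-space and the $z$-space respectively, then*

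$$\kappa_{\rm fix}\ge\frac\Lambda{q\lambda}. \tag{13}$$

**Proof** Take a feasible pair in (2), scaled so that $\|v\|_B^2=1/\Lambda$. Write $v=y+v'$ with $y\in V$ and $v'\perp V$. Then $\|y\|\le\|v\|\le1$ and $\|v'\|^2\le b/\Lambda$. Summing the squared constraints gives $\|u\|^2\le q\|v\|^2\le q$.

Let $v'_\omega$ be the part of $v'$ in cluster $\omega$. All $q$ processors of this cluster hold $z_\omega$. The $z_\omega$-coordinate of $u$ therefore has modulus at most $\min_\ell|y_{\omega\ell}|+\|v'_\omega\|$. Pairing with a unit vector of $U$ gives

$$\|\Pi_Uu\|\le\theta+\sqrt{b/\Lambda}.$$

Since $\|u\|_B^2\le\|\Pi_Uu\|^2/\lambda+\|u\|^2/a$, we obtain (12).

For (13), put $X=\Pi_U/(q\dim U)$ and $Y=\Pi_V/\dim V$. For the projection $P$ of any processor, $\operatorname{tr}PX=\operatorname{tr}PY=1/(qM)$. Any feasible $(\kappa,t)$ in (3) thus satisfies

$$\frac1{q\lambda}=\operatorname{tr}BX\le\kappa\operatorname{tr}H(t)X=\kappa\operatorname{tr}H(t)Y\le\kappa\operatorname{tr}BY=\frac\kappa\Lambda .\qquad\square$$

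Part (i) of the next theorem builds on the spherical example for the little Grothendieck inequality [18]. Part (ii), like Theorem 3.1(iii), has a counterpart in the analysis of semidefinite relaxations in [15].

**Theorem 3.2 Speedup attainment theorem (SAT)** *Fix $\gamma\ge1$.*

(i) *For every $q\ge1$ and $\varepsilon>0$ there is a distributed problem with overlap $q$, blocks of two variables and $H_\ell=P_\ell$, for which $\sigma>\Gamma_q-\varepsilon$. The principal submatrices of $A$ on the blocks can be taken to be identity matrices, so that the directions are also block Newton directions.*

(ii) *For every $k\ge2$ there is a distributed problem with $k$ processors, $H_\ell=P_\ell$ and a single shared variable, for which $\sigma>2k^2/\pi^2$.*

**Proof** The function $s\log\frac{s+1}{s-1}=2\sum_{m\ge0}s^{-2m}/(2m+1)$ decreases for $s>1$. Hence $\sigma\ge\kappa_{\rm fix}/\kappa_{\rm aff}$, and it suffices to make this ratio large.

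(i) Fix $d\ge q$ and $\delta>0$. Choose unit vectors $p_1,\dots,p_q\in R^d$ whose Gram matrix is a correlation matrix attaining $c_q$. Let $\mu_d$ be the mean length of a standard Gaussian vector in $R^d$, so that $\mu_d^2/d\to1$ as $d\to\infty$. For a unit vector $s$ and a uniformly distributed orthogonal matrix $O$, the vector $O^Ts$ is uniform on the sphere. Thus

$$\mathbb E\min_\ell|s^TOp_\ell|=c_q/\mu_d,\qquad\mathbb E|s^TOp_1|=c_1/\mu_d .$$

Both integrands are 1-Lipschitz in $s$. Apply the law of large numbers on a sufficiently fine finite net of the sphere. This gives a finite list $\mathcal O$ of orthogonal matrices such that, for every unit $s$,

$$\operatorname*{avg}_{O\in\mathcal O}\min_\ell|s^TOp_\ell|\le\frac{(1+\delta)c_q}{\mu_d},\qquad
\operatorname*{avg}_{O\in\mathcal O}|s^TOp_1|\le\frac{(1+\delta)c_1}{\mu_d}. \tag{14}$$

Replace each $O$ by all products $JO$, with $J$ a signed permutation matrix. This preserves (14), and it makes the average of $(Op_\ell)(Op_\ell)^T$ equal to $I/d$ for each $\ell$. By repeating the list we can make it arbitrarily long.

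Index the clusters by the pairs $\omega=(O,O')$ from the list, so that $M=|\mathcal O|^2$. The maps

$$s\mapsto\Big(\sqrt{\tfrac d{qM}}\;s^TOp_\ell\Big)_{\omega,\ell},\qquad s\mapsto\Big(\sqrt{\tfrac dM}\;s^TO'p_1\Big)_\omega$$

are isometries of $R^d$. Let $V$ and $U$ be their ranges. The diagonal entries of $\Pi_V$ and $\Pi_U$ are $d/(qM)$ and $d/M$ respectively. The sum defining $\theta$ factors into an average over $O$ and one over $O'$, so (14) gives

$$\sqrt q\,\theta\le(1+\delta)^2c_1c_q\,d/\mu_d^2. \tag{15}$$

For $M\ge3d$, let $A$ be the direct sum of

$$A_y=\tfrac12I+\frac{qM}{2d}\Pi_V,\qquad A_z=\beta(I-\Pi_U)+\frac1M\Pi_U,\qquad\text{where }\beta=\frac{1-d/M^2}{1-d/M}\in[1,2].$$

Both matrices have unit diagonal, so each processor's principal submatrix is the identity. Lemma 3.3 applies with $\lambda=1/M$, $a=\frac12$, $b=2$ and $\Lambda=\frac12(1+qM/d)$. It yields

$$\frac{\kappa_{\rm fix}}{\kappa_{\rm aff}}\ge\frac1{q\big[(\theta+\sqrt{2/\Lambda})^2+2q/M\big]}.$$

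First let $M\to\infty$, and then let $\delta\to0$ and $d\to\infty$. By (15), the right side eventually exceeds $\Gamma_q-\varepsilon$.

(ii) Take $M=1$ and $q=k$, and let $U$ be the $z$-axis. Put $p_\ell=(\cos\frac{\pi\ell}k,\sin\frac{\pi\ell}k)$. Since $\sum_\ell p_\ell p_\ell^T=\frac k2I$, the map $s\mapsto(\sqrt{2/k}\,s^Tp_\ell)_\ell$ is an isometry of $R^2$. Let $V$ be its range; then $\Pi_V$ has constant diagonal. Every $s$ lies within an angle $\pi/(2k)$ of a line $p_\ell^\perp$, so $\theta\le\sqrt{2/k}\,\sin\frac\pi{2k}$. Take $a=b=1$ and $\lambda=1/\Lambda$. Lemma 3.3 gives

$$\liminf_{\Lambda\to\infty}\frac{\kappa_{\rm fix}}{\kappa_{\rm aff}}\ge\frac1{2\sin^2\frac\pi{2k}}>\frac{2k^2}{\pi^2}.\qquad\square$$

We note that $1/\kappa_{\rm fix}$ is the value of a semidefinite program, namely the largest $\alpha$ for which $\alpha B\preceq H(t)\preceq B$ for some $t\ge0$. For disjoint blocks, Theorem 3.1 shows that this program estimates $\kappa_{\rm aff}$ within the factor $\pi^2/4$. Our last theorem shows that no polynomial algorithm achieves a smaller constant factor unless P = NP. It uses a result of Briët, Regev and Saket [5], in the form given in [3, Theorem 3.1].

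*For each $\varepsilon>0$, a 3-CNF formula can be converted in polynomial time into a rational symmetric $N\times N$ matrix $T$ with the following properties. If the formula is satisfiable, then $Tp=p$ for some $p\in\{-1,1\}^N$. Otherwise $\|Tp\|_1\le(c_1+\varepsilon)\sqrt N\,\|p\|$ for all $p$.*

**Theorem 3.3 Hardness of the affine hull rate** *Fix $1\le\Gamma<\pi^2/4$. It is NP-hard to compute a number in $[\kappa_{\rm aff},\Gamma\kappa_{\rm aff}]$ from a rational positive definite $A$, even for disjoint blocks of two variables with $H_\ell=P_\ell$.*

**Proof** Let $K=\ker(T-I)$. If $K=\{0\}$, the formula is unsatisfiable, so assume $K\ne\{0\}$. Use Example 3.1 with $q=1$, clusters $\omega=(i,j)\in\{1,\dots,N\}^2$, and

$$V=\{y\mid y_{(i,j)}=p_i\text{ for some }p\in K\},\qquad U=\{z\mid z_{(i,j)}=p_j\text{ for some }p\in K\}.$$

Take $a=b=1$ and $\lambda=1/\Lambda$, where $\Lambda$ is a fixed integer. The matrix $A$ is rational and can be computed in polynomial time.

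Suppose the formula is satisfiable. A sign vector in $K$ then gives $u\in U$ and $v\in V$ whose blocks all have norm one. Hence $\kappa_{\rm aff}\ge\Lambda^2$.

Suppose it is not. Then $\theta$ is the maximum of $\|p\|_1\|p'\|_1/N$ over unit vectors $p,p'\in K$, so $\theta\le(c_1+\varepsilon)^2$. By (12),

$$\kappa_{\rm aff}\le\Lambda^2\Big[\big((c_1+\varepsilon)^2+\Lambda^{-1/2}\big)^2+\Lambda^{-1}\Big].$$

As $\varepsilon\to0$ and $\Lambda\to\infty$, the bracket tends to $c_1^4=4/\pi^2$. Choose these two constants so that it is less than $1/\Gamma$. Any number in $[\kappa_{\rm aff},\Gamma\kappa_{\rm aff}]$ then distinguishes the two cases. □

## 4 Conclusion

For disjoint blocks and fixed scalings, the affine hull search matches the worst-case rate of the best fixed weights without knowing them. It improves on those weights by at most $\pi^2/4\approx2.47$, however many processors are used. A worst-case gain that grows with $k$ must therefore come from correcting poor weights. Sharing variables changes this. For partial gradients, with a private variable in each block, the largest gain is about $7.19$ at overlap two and grows quadratically with the overlap.

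These results compare worst-case counts of synchronizations. They do not bound the gain from an individual starting point, and they do not measure running time. They do not cover scalings that change during the run, such as the quasi-Newton updates used in the experiments of [16], which we have not repeated.

We have not evaluated $\Gamma_q$ in closed form for $q\ge3$. Kunisky [13, Conjecture 3.1] conjectures that the planar configuration used in Corollary 3.1 minimizes $\mathbb E\min_\ell|\eta_\ell|$. This would give $\Gamma_q=\big(\pi/[2q(1-\cos\frac\pi{2q})]\big)^2$ for all $q$. None of our results depends on that conjecture.
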